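\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PWidth}{\operatorname{PWidth}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{A Frank--Wolfe Method Can Be Optimal\\ for Both Oracles at Once}
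\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lacoste-Julien and Jaggi proposed a monotonicity property of pyramidal width
that would have given Frank--Wolfe methods a linear rate governed by the
dimension on all $0/1$-polytopes. The property fails. We obtain such a rate on
every compact convex set $K\subset\R^d$, for a black-box convex objective that
may be nonsmooth and may be queried only on $K$. Each iteration of our method
requests at most one subgradient, at an average of earlier atoms, and at most
one linear minimization, at the same average of earlier subgradients. After $T$
iterations it certifies
\[
f(x_T)-\min_K f\le 280\,GD\exp\!\left(-\frac{T}{1280(d+1)}\right),
\]
where $D$ bounds the diameter of $K$ and $G$ the variation of the subgradients.
Hence $O(d\log(GD/\varepsilon))$ calls to the two oracles together suffice. At
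high accuracy this matches a deterministic lower bound for each oracle
separately. The best previous bound in this model, due to Halbey, Welzel, and
Pokutta, has $O(d^2\log d\,\log(dGD/\varepsilon))$ linear minimizations. The
same rate holds for bilinearly coupled saddle-point problems, and in particular
for a reweighted form of fictitious play. The method stores $O(d)$ atoms and
uses only dense linear algebra.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A Frank--Wolfe method learns about the problem $\min_{x\in K}f(x)$ from two
oracles \cite{frankwolfe1956,jaggi2013}. One linearizes $f$ at a feasible
point, and the other minimizes a linear function over $K$. Lacoste-Julien and
Jaggi \cite{lj2015} proved that several such methods converge linearly when $f$
is smooth and strongly convex and $K$ is a polytope. Their rate depends on the
\emph{pyramidal width} of $K$.

They also conjectured that inserting a vertex never increases this width. The
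purpose was to pass the cube's value $1/\sqrt d$ down to marginal polytopes and
other $0/1$-polytopes, so that the dimension would be the only geometric
parameter in the rate. Zhao \cite{zhao2026} refuted the conjecture with six
points in $\R^3$, and Pe\~na and Wirth \cite{penawirth2026} gave another
counterexample. The intended consequence is false too, since $0/1$-polytopes
can have exponentially small width \cite{alonvu1997,kissing2024}. What remains
is the algorithmic question behind the conjecture: how fast can a method with
these two oracles converge in terms of the dimension alone? Halbey, Welzel, and
Pokutta \cite{halbey2026} recently obtained a linear rate with a number of
linear minimizations that is roughly quadratic in $d$.

We determine the answer at high accuracy, up to a constant factor.
\begin{enumerate}[(i)]
  \item We construct a Frank--Wolfe method that certifies accuracy
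  $\varepsilon$ with $O(d\log(GD/\varepsilon))$ calls to both oracles together.
  It needs no smoothness, no strong convexity, and no assumption on the shape
  of $K$. It never queries $f$ outside $K$.
  \item We prove the same rate for saddle-point problems with bilinear
  coupling. For bilinear games, both players only ever best-respond to mixtures
  of the opponent's earlier plays.
  \item We show that a deterministic method cannot improve the order of either
  oracle count, even if the other oracle is free.
\end{enumerate}

The content of (i) is that both counts are optimal together under feasible
queries. If the conjugate of $f$ is available, or if $f$ can be queried outside
$K$, standard cutting-plane methods apply in a dual or primal--dual space
\cite{cox2014,nor2010,lsw2015,jlsw2020}. We claim no novelty for oracle counts
in those models. With feasible queries, a cutting-plane method has to
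approximate each of its query points by a mixture of atoms, and this is the
source of the second factor $d$ in \cite{halbey2026}. Our method keeps no
localization set. It only reweights the atoms it already has.

\Cref{sec:background} fixes the model and lists the earlier bounds.
\Cref{sec:results} states the theorems and reduces the upper bounds to a
symmetric game. \Cref{sec:potential} develops the potential that takes the place
of pyramidal width, and \cref{sec:algorithm} uses it to solve the game.
\Cref{sec:lower} proves the lower bounds. The arithmetic cost is counted in the
appendix.

\section{The two oracles and pyramidal width}
\label{sec:background}

Vector norms are Euclidean. For matrices, $\norm{\cdot}$ is the operator norm,
$\norm{\cdot}_F$ is the Frobenius norm, and $A\succ0$ means symmetric positive
definite. Computation is in exact real arithmetic.

Let $K\subset\R^d$ be compact and convex with diameter at most $D$, let
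$x_0\in K$ be given, and let $f\colon K\to\R$ be convex. The interior of $K$ may
be empty. Given $y\in\R^d$, the \emph{linear minimization oracle} (LMO) returns
any minimizer of $\ip{y}{\cdot}$ over $K$. Given $x\in K$, the
\emph{first-order oracle} returns $f(x)$ and any $g$ whose \emph{linearization}
\[
\ell(v):=f(x)+\ip{g}{v-x}
\]
satisfies $\ell\le f$ on $K$. Let $g_0$ be the subgradient obtained in an
initial call at $x_0$. We assume that every returned subgradient satisfies
\begin{equation}
\norm{g-g_0}\le G.
\label{eq:variation}
\end{equation}
One may take for $G$ twice a bound on the subgradient norms, or $G=LD$ if the
oracle returns an $L$-Lipschitz gradient. We write $f^*=\min_Kf$, and in
complexity bounds we assume $0<\varepsilon\le GD/2$.

Suppose that $K$ is a $d$-dimensional polytope and that $f$ is $L$-smooth and
$\mu$-strongly convex. By \cite[Theorem~1]{lj2015}, the away-step method reduces
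an initial error $h_0$ to $\varepsilon$ in
\begin{equation}
O\!\left(\frac L\mu\,\frac{D^2}{\PWidth(K)^2}\,\log\frac{h_0}{\varepsilon}\right)
\label{eq:width-rate}
\end{equation}
iterations. The width $\PWidth(K)$ equals the least distance between a proper
face and the convex hull of the other vertices \cite{penarodriguez2019}. The
factor $D^2/\PWidth(K)^2$ has no upper bound in terms of $d\ge2$, and it is
always at least $d/2$ \cite[Theorem~1.1]{deza2026}. \Cref{tab:comparison} shows
the bounds that hold without polyhedrality or smoothness.

\begin{table}[htbp]
  \centering
  \small
  \caption{Oracle counts for certified accuracy $\varepsilon$, with
  $Q=GD/\varepsilon$. The first three rows are from
  \cite[Table~1]{halbey2026}; the second builds on \cite{hazan2018}.}
  \label{tab:comparison}
  \begin{tabular}{@{}llll@{}}
    \toprule
    Method & LMO calls & First-order calls & $f$ queried on \\
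    \midrule
    Joint ellipsoid & $O(d^2\log Q)$ & $O(d^2\log Q)$ & a ball around $K$ \\
    Restarted search & $O(d^2\log^2Q)$ & $O(d\log Q)$ & $K$ \\
    Primal-directional localization & $O(d^2\log(2d)\log(dQ))$
      & $O(d\log(dQ))$ & $K$ \\
    \midrule
    \Cref{thm:main} & $O(d\log Q)$ & $O(d\log Q)$ & $K$ \\
    \bottomrule
  \end{tabular}
\end{table}

\section{The theorems and their reduction to a game}
\label{sec:results}

\begin{theorem}[Linear rate for both oracles]
\label{thm:main}
There is a deterministic algorithm with input $x_0,D,G$ and the following
properties.
\begin{enumerate}[(a)]
  \item After one initial call to each oracle, every iteration calls each oracle
  at most once. The first-order query is a convex combination of earlier LMO
  answers. The LMO query is the convex combination of earlier subgradients with
  the same coefficients.
  \item After any number $T\ge1$ of iterations, the algorithm holds a convex
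  combination $x_T$ of at most $202(d+1)$ LMO answers and a convex combination
  $\ell_T$ of linearizations such that
  \begin{equation}
  f(x_T)-f^*\le f(x_T)-\min_K\ell_T
  \le280\,GD\exp\!\left(-\frac{T}{1280(d+1)}\right).
  \label{eq:main}
  \end{equation}
  \item Iteration $T$ takes $O(d^3\log(d+T))$ arithmetic operations and
  $O(\log(2d))$ square roots of positive definite matrices of order $2d+2$.
\end{enumerate}
\end{theorem}

One further call to each oracle evaluates the certificate in the middle of
\cref{eq:main}.

For the saddle-point version, let $K=K_1\times K_2\subset\R^d$ and
$f(x)=f_1(x^1)+f_2(x^2)$, with oracles as in \cref{sec:background}. For a known
matrix $B$, put
\[
\cL(x^1,x^2):=f_1(x^1)+\ip{x^1}{Bx^2}-f_2(x^2),
\qquad
M:=\begin{bmatrix}0&B\\-B^\top&0\end{bmatrix}.
\]

\begin{theorem}[Saddle points]
\label{thm:saddle}
Choose $G$ so that \cref{eq:variation} holds and $G\ge\norm BD$. There is an
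algorithm with the oracle counts, support size, and arithmetic cost of
\cref{thm:main} such that
\[
\max_{v^2\in K_2}\cL(x_T^1,v^2)-\min_{v^1\in K_1}\cL(v^1,x_T^2)
\le280\,GD\exp\!\left(-\frac{T}{1280(d+1)}\right).
\]
In each iteration, the first-order query $x$ is a convex combination of earlier
LMO answers, and the LMO query is $Mx$ plus the same combination of earlier
subgradients.
\end{theorem}

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $d\ge2$, and consider any deterministic method whose output is feasible on
every instance.
\begin{enumerate}[(a)]
  \item If it makes at most $T$ LMO calls, then for the known objective
  $\frac12\norm x^2$ and some polytope, with $G=D=5$, its error is at least
  $256^{-T/(d-1)}/(32d)$.
  \item If it makes at most $T$ first-order calls, then for the known set
  $[-2,2]^d$ and some objective with $G=2$, its error is at least $16^{-T/d}/4$.
\end{enumerate}
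\end{theorem}

Part (b) is the classical bound of Nemirovski and Yudin \cite{ny1983}, and part
(a) is obtained by dualizing their adversary. After rescaling, both parts give
$\Omega(d\log(GD/\varepsilon))$ calls whenever
$\varepsilon\le GD/(800d)^2$. In that range \cref{thm:main} is optimal for each
oracle.

Both upper bounds come from one statement about symmetric games. Let $J$ be an
orthogonal skew-symmetric $n\times n$ matrix. Let $\cA\subset\R^n$ be a set of
\emph{atoms}, each with first coordinate $1$ and norm at most $R$. Define
\[
\Gamma(z):=\sup_{a\in\cA}\ip{a}{Jz}\qquad(z\in\R^n).
\]
This function is positively homogeneous and $R$-Lipschitz. A \emph{best
response} to $z$ is an atom that attains the supremum.

\begin{theorem}[Symmetric games]
\label{thm:game}
Suppose that one atom is given and that an oracle returns a best response to any
point of $\conv\cA$. The algorithm of \cref{sec:algorithm} makes at most one
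query per iteration, always at a convex combination of atoms it has already
received. After $T\ge1$ iterations it holds a convex combination $\bar z_T$ of
at most $101n$ such atoms, and
\[
\Gamma(\bar z_T)\le43R^2\exp\!\left(-\frac{T}{640n}\right).
\]
\end{theorem}

\begin{proof}[Proof of \cref{thm:main,thm:saddle} from \cref{thm:game}]
For \cref{thm:main}, set $M=0$. Translate so that $x_0=0$. In the saddle-point
case this creates linear terms, which we absorb into $f_1$ and $f_2$ without
affecting \cref{eq:variation}. Rescale so that $D=G=1$. Then $M$ is
skew-symmetric with $\norm M\le1$, and gaps are measured in units of $GD$. Let
$v_0$ be the LMO answer to $g_0$.

Consider all pairs $(v,\ell)$ in which $v\in K$ satisfies
$\ip{g_0}{v-v_0}\le2$ and $\ell$ is a linearization whose slope $g$ satisfies
$\norm{g-g_0}\le1$. Let $\cA\subset\R^n$, with $n=2d+2$, consist of the vectors
\[
a(v,\ell):=\Bigl(1,\ v,\ \beta,\ g-g_0+\tfrac12Mv\Bigr),
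\qquad
\beta:=\ell(0)-f(0)-\ip{g_0}{v-v_0}+\tfrac32 .
\]
The two initial calls supply one atom. If $\ell$ is taken at $x$, then
\[
f(0)\ge\ell(0)=f(x)-\ip gx\ge f(0)+\ip{g_0-g}{x}\ge f(0)-1.
\]
Since also $0\le\ip{g_0}{v-v_0}\le2$, we have $|\beta|\le3/2$. Thus we may take
$R^2=1+1+\frac94+\frac94=\frac{13}2$.

Define $J(\xi,\zeta):=(-\zeta,\xi)$ for $\xi,\zeta\in\R^{d+1}$. On expanding the
inner product, the terms containing $g_0$ cancel, and
\begin{equation}
\ip{a(v,\ell)}{Ja(v',\ell')}=\ell(v')-\ell'(v)+\ip{Mv}{v'}.
\label{eq:payoff}
\end{equation}
Let $z$ be a convex combination of atoms $a(v_i,\ell_i)$. Let $x$ and $\bar\ell$
be the same combinations of the $v_i$ and the $\ell_i$, and let $\bar g$ be the
slope of $\bar\ell$. By \cref{eq:payoff},
\[
\ip{a(v,\ell)}{Jz}=\ell(x)-\bigl(\bar\ell(v)+\ip{Mx}{v}\bigr).
\]
A first-order call at $x$ maximizes the first term, with value $f(x)$. An LMO
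call at $y=\bar g+Mx$ minimizes the bracket over $K$. Its answer $v$ is
admissible, because $\ip{y}{v-v_0}\le0$ and $\norm{y-g_0}\le2$ give
$\ip{g_0}{v-v_0}\le2$. So one call to each oracle produces a best response, and
\[
\Gamma(z)=f(x)-\min_{v\in K}\bigl(\bar\ell(v)+\ip{Mx}{v}\bigr)
\ge\max_{v\in K}\bigl(f(x)-f(v)+\ip{Mv}{x}\bigr).
\]
For $M=0$, the middle expression is the certificate in \cref{eq:main} and the
last is $f(x)-f^*$. In the saddle-point case, the quantity being maximized is
$\cL(x^1,v^2)-\cL(v^1,x^2)$. Now apply \cref{thm:game} and use
$43\cdot\frac{13}2<280$. The cost bound is proved in \cref{app:cost}.
\end{proof}

\section{A determinant potential for weighted atoms}
\label{sec:potential}

The algorithm keeps a finite list of atoms $a_i$, with repetitions allowed, and
unnormalized weights $\lambda_i\ge0$. Write
\[
z(\lambda):=\sum_i\lambda_ia_i,\qquad m(\lambda):=\sum_i\lambda_i .
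\]
The plan is to make the mass $m$ grow exponentially while $\Gamma(z)$ grows at
most linearly. We control the mass through the potential
\begin{equation}
\Psi(\lambda):=\inf_{Y\succ0}
\Bigl\{\tr Y+\sum_i\lambda_i\norm{Ya_i}-\log\det Y\Bigr\}-n.
\label{eq:potential}
\end{equation}
The inequality $\tr Y-\log\det Y\ge n$ and the choice $Y=\frac{n}{n+Rm}I$ give
\begin{equation}
0\le\Psi(\lambda)\le n\log\Bigl(1+\frac{R\,m(\lambda)}n\Bigr).
\label{eq:mass}
\end{equation}

For a matrix $A\succ0$, define
\begin{equation}
u_i:=\frac{Aa_i}{\norm{Aa_i}},\qquad
w_i:=\lambda_i\norm{Aa_i},\qquad
S:=\sum_iw_iu_iu_i^\top,\qquad
N:=A+S.
\label{eq:scaled}
\end{equation}
Fix $\eta:=1/100$ and $\kappa:=1/(1-\eta)=100/99$. We say that $A$
\emph{balances} $\lambda$ if $\norm{N-I}_F\le\eta$. In that case $\norm N$ and
$\norm{N^{-1}}$ are at most $\kappa$, and the $w_i$ are approximate, regularized
$\ell_1$ Lewis weights \cite{lewis1978}. The next lemma adapts the fixed-point
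iteration of Cohen and Peng \cite{cohenpeng2015}.

\begin{lemma}[Balancing]
\label{lem:balance}
Every $\lambda$ has a balancing matrix. From any $A\succ0$ with
$\norm{N-I}\le1/2$, one is found by $O(\log n)$ applications of the map
\[
\cT(H):=H^{1/2}+\sum_i\frac{\lambda_ia_ia_i^\top}{(a_i^\top H^{-1}a_i)^{1/2}}
\]
to $H=A^{-2}$.
\end{lemma}

\begin{proof}
For $A=H^{-1/2}$ we have $N=A\,\cT(H)A$. So the spectrum of $N$ lies in
$[e^{-\delta},e^\delta]$ exactly when
\begin{equation}
e^{-\delta}H\preceq\cT(H)\preceq e^{\delta}H.
\label{eq:sandwich}
\end{equation}
The matrix square root preserves the order $\preceq$ and inversion reverses it,
so $\cT$ preserves it. Also $\cT(cH)=\sqrt c\,\cT(H)$ for $c>0$. Applying $\cT$
to \cref{eq:sandwich} shows that $\cT(H)$ satisfies the same relation with
$\delta/2$. Each application therefore halves $\delta$, and the matrix is
balancing once $\sqrt n\,(e^\delta-1)\le\eta$. If $\norm{N-I}\le1/2$, we may
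start from $\delta=\log2$.
\end{proof}

\begin{lemma}[Change of potential]
\label{lem:change}
Let $A$ balance $\lambda$, let $\lambda'\ge0$ be other weights on the same list,
and put
\[
\Delta:=\sum_i(\lambda_i'-\lambda_i)\norm{Aa_i}\,u_iu_i^\top .
\]
If $\eta+\norm\Delta_F\le1/2$, then
\[
\Psi(\lambda')-\Psi(\lambda)\ge\tr\Delta-\bigl(\eta+\norm\Delta_F\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Taking $Y=A$ in \cref{eq:potential} gives
\begin{equation}
\Psi(\lambda)\le\tr(N-I)-\log\det A.
\label{eq:psi-upper}
\end{equation}
To bound $\Psi(\lambda')$ from below, take any $Y\succ0$ and write the polar
decomposition $YA^{-1}=UX$, with $U$ orthogonal and $X\succ0$. Then
$\det Y=\det X\det A$, and
\[
\tr Y\ge\tr(U^\top Y)=\tr(XA),
\qquad
\norm{Ya_i}=\norm{XAa_i}\ge\norm{Aa_i}\,u_i^\top Xu_i .
\]
The matrix $N+\Delta=A+\sum_i\lambda_i'\norm{Aa_i}u_iu_i^\top$ is positive
definite, and
\begin{align*}
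\tr Y+\sum_i\lambda_i'\norm{Ya_i}-\log\det Y-n
&\ge\tr\bigl(X(N+\Delta)\bigr)-\log\det X-n-\log\det A\\
&\ge\log\det(N+\Delta)-\log\det A.
\end{align*}
The last step is $\tr Z-\log\det Z\ge n$ for $Z=X^{1/2}(N+\Delta)X^{1/2}$.

The symmetric matrix $E=N-I+\Delta$ has
$\norm E_F\le\eta+\norm\Delta_F\le1/2$. Since $\log(1+t)\ge t-t^2$ for
$|t|\le1/2$, we obtain $\Psi(\lambda')\ge\tr E-\norm E_F^2-\log\det A$.
Subtracting \cref{eq:psi-upper} proves the claim.
\end{proof}

Let $A$ balance $\lambda$. Define
\[
p:=N^{-1}Az(\lambda),\qquad r_i(u):=\ip{u_i}{N^{-1}u}\quad(u\in\R^n).
\]
We change the weights in two ways. For $\norm u\le1$, the \emph{shift along $u$}
is
\begin{equation}
\lambda_i':=\lambda_i\bigl(1+\tfrac1{16}r_i(u)\bigr).
\label{eq:shift}
\end{equation}
For a list index $j$ and $|s|\le1/16$, the \emph{exchange $(j,s)$} is
\begin{equation}
\lambda_i':=\lambda_i\bigl(1-s\,r_i(u_j)\bigr)\quad(i\ne j),
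\qquad
\lambda_j':=\lambda_j\bigl(1-s\,r_j(u_j)\bigr)+\frac{s}{\norm{Aa_j}}.
\label{eq:exchange}
\end{equation}
Because $|r_i(u)|\le\kappa\norm u$, all the factors in parentheses are positive.
We use an exchange only when $\lambda_j'\ge0$.

\begin{lemma}[Shifts and exchanges]
\label{lem:moves}
The shift along $u$ satisfies
\begin{equation}
z(\lambda')-z(\lambda)=\frac{A^{-1}u-N^{-1}u}{16},
\qquad
\Psi(\lambda')-\Psi(\lambda)\ge\frac{\ip pu}{16}
-\Bigl(\eta+\frac\kappa{16}\Bigr)^2.
\label{eq:shift-effect}
\end{equation}
The exchange $(j,s)$ satisfies
\begin{equation}
z(\lambda')-z(\lambda)=sN^{-1}u_j,
\qquad
\Psi(\lambda')-\Psi(\lambda)\ge s\bigl(1-\ip p{u_j}\bigr)
-\bigl(\eta+(1+\kappa)|s|\bigr)^2.
\label{eq:exchange-effect}
\end{equation}
\end{lemma}

\begin{proof}
Since $\lambda_iAa_i=w_iu_i$ and $S=N-A$,
\[
\sum_i\lambda_ir_i(u)a_i=A^{-1}SN^{-1}u=A^{-1}u-N^{-1}u.
\]
Together with $A^{-1}u_j=a_j/\norm{Aa_j}$, this gives both formulas for
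$z(\lambda')$.

Put $C(u):=\sum_iw_ir_i(u)u_iu_i^\top$. From $\sum_iw_iu_i=Az(\lambda)$ we get
$\tr C(u)=\ip pu$. For symmetric $Z$ with $\norm Z_F=1$, the Cauchy--Schwarz
inequality and $S\preceq N$ give
\begin{align*}
\bigl(\tr ZC(u)\bigr)^2
&\le\Bigl(\sum_iw_ir_i(u)^2\Bigr)\Bigl(\sum_iw_i\norm{Zu_i}^2\Bigr)\\
&=\bigl(u^\top N^{-1}SN^{-1}u\bigr)\tr(ZSZ)
\le\norm{N^{-1}}\,\norm N\,\norm u^2 .
\end{align*}
Hence $\norm{C(u)}_F\le\kappa\norm u$. The shift has $\Delta=C(u)/16$, and the
exchange has $\Delta=s\bigl(u_ju_j^\top-C(u_j)\bigr)$. In both cases
$\eta+\norm\Delta_F<1/2$, so Lemma~\ref{lem:change} applies.
\end{proof}

Call an atom $a$ \emph{central} if $\ip p{Aa}>\frac12\norm{Aa}$, and
\emph{peripheral} otherwise. By \cref{eq:exchange-effect}, giving weight to a
peripheral atom raises $\Psi$ and moves $z$ by a bounded amount. A shift can
also raise $\Psi$, but its term $A^{-1}u$ may be very large. Skew-symmetry lets
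us choose $u$ so that no central atom profits from this term.

\begin{lemma}[A safe direction]
\label{lem:direction}
Suppose $\norm p>1/2$, and let $W:=A^{-1}JA^{-1}$. There is an $\alpha>0$ for
which
\begin{equation}
u:=2(I-\alpha W)^{-1}p
\quad\text{satisfies}\quad
\tfrac45\le\norm u\le1.
\label{eq:direction}
\end{equation}
Every such $u$ has $\ip pu\ge8/25$, and $\ip{a}{JA^{-1}u}\le0$ for every central
atom $a$.
\end{lemma}

\begin{proof}
The matrix $W$ is skew-symmetric and invertible. So $u$ is a continuous function
of $\alpha\ge0$, has norm $2\norm p>1$ at $\alpha=0$, and tends to $0$ as
$\alpha\to\infty$. This proves existence.

We have $u-\alpha Wu=2p$. The inner product with $u$ gives
$\ip pu=\norm u^2/2\ge8/25$. For central $a$, the inner product with
$u'=Aa/\norm{Aa}$ gives
\[
\alpha\ip{u'}{Wu}=\ip{u'}{u}-2\ip{u'}{p}<1-1=0.
\]
Finally, $\ip a{JA^{-1}u}=\norm{Aa}\ip{u'}{Wu}$.
\end{proof}

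\section{The algorithm and its evaluation}
\label{sec:algorithm}

The list starts with the given atom, with weight $1/(15R)$. One iteration
proceeds as follows.
\begin{enumerate}[1.]
  \item Compute a matrix $A$ that balances $\lambda$, together with $u_i$, $w_i$,
  $N$, and $p$. These stay fixed for the rest of the iteration.
  \item If some $w_j\le1/100$, choose one such $j$, take one of the following
  steps, and end the iteration.
  \begin{itemize}
    \item \emph{Insertion.} If $a_j$ is peripheral, apply the exchange
    $(j,1/16)$.
    \item \emph{Drop.} If $a_j$ is central, apply the exchange $(j,s)$ with
    $s=-w_j/(1-w_jr_j(u_j))$. This makes $\lambda'_j=0$. Delete entry $j$.
  \end{itemize}
  \item Otherwise choose $u$ as in \cref{eq:direction} if $\norm p>1/2$, and set
  $u=0$ if $\norm p\le1/2$. Let $\lambda^+$ be the shift of $\lambda$ along $u$.
  Request a best response $a$ to $z(\lambda^+)/m(\lambda^+)$.
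  \begin{itemize}
    \item \emph{Accepted shift.} If $a$ is central, replace $\lambda$ by
    $\lambda^+$ and discard $a$.
    \item \emph{Insertion.} If $a$ is peripheral, discard $\lambda^+$, append $a$
    as a new entry $j$ with weight zero, and apply the exchange $(j,1/16)$.
  \end{itemize}
\end{enumerate}
Appending an entry of weight zero changes none of $z$, $\Psi$, $N$, and $p$. Let
$\lambda^T$ be the weights after $T$ iterations, and put
$\bar z_T:=z(\lambda^T)/m(\lambda^T)$.

\begin{proof}[Proof of \cref{thm:game}]
\emph{The list.}
At the start of every iteration, all listed weights are positive. An entry is
appended only when every $w_i>1/100$. Since $\sum_iw_i\le\tr N\le(1+\eta)n$, the
list then has fewer than $101n$ entries, so it never has more than $101n$.

The list never becomes empty. Indeed, if its only entry has $w_j\le1/100$, then
$\norm p\le\kappa w_j<1/2$ and that entry is peripheral. So there are no more
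drops than insertions, and at most $T/2$ of the first $T$ iterations are drops.

\emph{The potential.}
An insertion has $\ip p{u_j}\le1/2$. By \cref{eq:exchange-effect}, it raises
$\Psi$ by at least
\[
\frac1{32}-\Bigl(\eta+\frac{1+\kappa}{16}\Bigr)^2>\frac1{32}-0.136^2>\frac1{80}.
\]
A shift is accepted only if a central atom exists, which forces $\norm p>1/2$.
By Lemma~\ref{lem:direction} and \cref{eq:shift-effect}, it raises $\Psi$ by at
least
\[
\frac1{50}-\Bigl(\eta+\frac\kappa{16}\Bigr)^2>\frac1{50}-0.074^2>\frac1{80}.
\]
A drop has $s<0$, $|s|\le99/9800<0.0102$, and $\ip p{u_j}>1/2$. By
\cref{eq:exchange-effect}, it lowers $\Psi$ by at most
\[
\frac{|s|}2+\bigl(\eta+(1+\kappa)|s|\bigr)^2<0.0051+0.031^2<\frac1{160}.
\]
Therefore $\Psi(\lambda^T)\ge\frac T2\bigl(\frac1{80}-\frac1{160}\bigr)=T/320$.
With $\theta:=T/(320n)$, \cref{eq:mass} yields
\begin{equation}
m(\lambda^T)\ge\frac nR\,(e^\theta-1).
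\label{eq:mass-growth}
\end{equation}

\emph{The unnormalized gap.}
An insertion or a drop moves $z$ by at most $\kappa/16<1/15$, by
\cref{eq:exchange-effect}. It therefore raises $\Gamma(z)$ by at most $R/15$. In
an accepted shift, the answer $a$ is both central and a best response to the new
point. Hence \cref{eq:shift-effect} and Lemma~\ref{lem:direction} give
\begin{align*}
\Gamma\bigl(z(\lambda^+)\bigr)=\ip a{Jz(\lambda^+)}
&=\ip a{Jz(\lambda)}+\tfrac1{16}\ip a{JA^{-1}u}-\tfrac1{16}\ip a{JN^{-1}u}\\
&\le\Gamma\bigl(z(\lambda)\bigr)+0+\frac R{15}.
\end{align*}
Initially $\norm z\le1/15$, so $\Gamma(z)\le R/15$. Thus, for $T\ge1$,
\begin{equation}
\Gamma\bigl(z(\lambda^T)\bigr)\le\frac{(T+1)R}{15}\le\frac{2TR}{15}.
\label{eq:gap-growth}
\end{equation}

Divide \cref{eq:gap-growth} by \cref{eq:mass-growth} and use
$\theta\le2\sinh(\theta/2)$:
\[
\Gamma(\bar z_T)\le\frac{640}{15}R^2\,\frac{\theta}{e^\theta-1}
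\le43R^2e^{-\theta/2}.
\qedhere
\]
\end{proof}

\section{Matching lower bounds}
\label{sec:lower}

Both parts of \cref{thm:lower} use one coordinatewise bisection adversary, in
the style of \cite{ny1983}. It maintains a finite family of affine functions on
$\R^k$, each either \emph{permanent} or \emph{provisional}, with pointwise
maximum $\varphi$. We identify a function $\rho|y_i-c|+b$ with the pair of its
affine branches.

Initially the permanent pairs are the \emph{base pairs} $|y_i|-2$, for
$1\le i\le k$. Each coordinate $i$ has a level $j_i$ and a center $c_i$, both
initially zero, and one provisional pair
\[
V(y)=\rho|y_i-c_i|+\tfrac13\rho^2,\qquad\rho=4^{-j_i}.
\]
To \emph{advance} $i$ with sign $\sigma\in\{\pm1\}$, raise its level by one, move
its center to $c_i'=c_i-\sigma\rho$, and replace $V$ by
\[
P(y)=\rho|y_i-c_i'|-\tfrac23\rho^2\quad\text{(permanent)},
\qquad
V'(y)=\tfrac14\rho|y_i-c_i'|+\tfrac1{48}\rho^2\quad\text{(provisional)}.
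\]
The branch of $V$ with slope $\sigma\rho$ is also a branch of $P$. The triangle
inequality gives $P\le V$. Separating the cases $|y_i-c_i'|\le\rho$ and
$|y_i-c_i'|>\rho$ gives
\begin{equation}
V'\le\max\{\tfrac13\rho^2,P\}\le V.
\label{eq:dominated}
\end{equation}
In particular, an advance never increases $\varphi$.

Only coordinates of the current minimum level $j$ will be advanced, so all
levels lie in $\{j,j+1\}$. By \cref{eq:dominated}, at any query $y$ the value
$\varphi(y)$ is attained by a permanent function or by a provisional branch of
level $j$. The adversary answers with such a function. In the second case it
advances that coordinate with the sign that makes the answer permanent. Every
answer therefore remains in the family and remains maximal at its query point.
After $T$ queries, the minimum level is at most $T/k$.

Let $c=(c_1,\dots,c_k)$ be the final vector of centers. Summing geometric series
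shows that $|c_i|\le4/3$, and that after an advance with parameter $\rho$ the
center moves by at most $\rho/3$ in total. Thus the base pairs are at most $-2/3$
at $c$, and a permanent pair $P$ created by an advance from level $j$ satisfies
\begin{equation}
P(c)\le-\tfrac13\,16^{-j}.
\label{eq:permanent}
\end{equation}

\begin{proof}[Proof of \cref{thm:lower}]
(a) Take $k=d-1$ and identify the function $\ip q\cdot+b$ with the point
$(q,b)\in\R^d$. Every point that can occur has $\norm q_1\le1$ and $|b|\le2$. Set
$x_0=(0,-2)$. An LMO query asks for a maximizer of some $\ip{(y,\tau)}\cdot$. If
$\tau\le0$, one of the base points $(\pm e_i,-2)$ is optimal among all points
that can occur, and we return it. If $\tau>0$, we return the adversary's answer
at $y/\tau$.

After the last query, let $K$ be the convex hull of the whole family and $K'$
that of its permanent members. Both polytopes contain $x_0$, have diameter less
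than $5$, and are consistent with all answers. The output $\hat x$ must
therefore lie in $K'$. The midpoint of a provisional pair is $(0,\rho^2/3)$, so
$0\in K$ and the optimal value on $K$ is zero. By \cref{eq:permanent},
$\ip{(c,1)}{\hat x}\le-\frac1316^{-T/k}$. Since $\norm{(c,1)}^2\le16d/9$,
\[
\tfrac12\norm{\hat x}^2\ge\frac{256^{-T/k}}{32d}.
\]

(b) Take $k=d$ and use the adversary's answers as linearizations. Treat the
output $\hat x$ as one more query, and let $j\le T/d$ be the minimum level just
before it is answered. Then $\varphi(\hat x)\ge\frac1316^{-j}$, and this value
never changes afterwards. Advance all coordinates that are still at level $j$,
and let $f$ be the resulting $\varphi$. At the final $c\in[-2,2]^d$, the
permanent functions are negative and the provisional ones equal
$\frac1{48}16^{-j}$. Hence $f(\hat x)-f(c)\ge\frac1416^{-T/d}$. All slopes have
norm at most $1$, so $G=2$ is valid.
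\end{proof}

\section{Consequences, scope, and attribution}
\label{sec:discussion}

\paragraph{A rate inherited by vertex subsets.}
The set $K$ enters \cref{eq:main} only through bounds that stay valid for its
convex subsets. This is the hereditary behavior that pyramidal width lacks. On
every $0/1$-polytope in $\R^d$ and for every $L$-smooth convex objective,
$O(d\log(Ld/\varepsilon))$ iterations suffice. Through \cref{eq:width-rate}, the
conjecture of \cite{lj2015} would have given
$O((L/\mu)\,d^2\log(h_0/\varepsilon))$, for strongly convex objectives only.

\paragraph{Games.}
With $f_1=f_2=0$, \cref{thm:saddle} describes fictitious play \cite{brown1951}
with a different rule for weighting the past. With uniform weights, fictitious
play can be exponentially slow under adversarial tie-breaking
\cite{daskalakispan2014}, and exponential lower bounds are also known for the
double oracle method \cite{zhangsandholm2024}. For saddle-point Frank--Wolfe
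methods on polytopes, the linear rate of Gidel, Jebara, and Lacoste-Julien
\cite{gidel2017} requires strong convexity and concavity above a threshold that
depends on the coupling and on the pyramidal widths. \Cref{thm:saddle} has no
such condition.

\paragraph{Unknown $G$.}
Given $\varepsilon$, run the algorithm with the guesses
$G_j=2^{2^j}\varepsilon/D$ for $j=0,1,\dots$. Run $j$ lasts for the $O(2^jd)$
iterations required by \cref{eq:main} and then evaluates its certificate. It is
abandoned if a subgradient violates \cref{eq:variation} for $G_j$. In a run that
is not abandoned, every answer is a best response in the atom set defined by
$G_j$, so the run certifies accuracy $\varepsilon$. No run with $G_j\ge G$ is
abandoned, and the total remains $O(d\log(GD/\varepsilon))$ calls.

\paragraph{What the theorems do not give.}
They say nothing new about the away-step, pairwise, or fully corrective methods.
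Our iterations need dense matrix computations, the constants are large, and
\cref{eq:main} is informative only when $T$ is a large multiple of $d$. The
dimension-free sublinear rates remain the relevant ones below that scale. We have
not analyzed bit complexity or randomized lower bounds.

\paragraph{Attribution.}
Averaged gradients as LMO directions appear in Lan \cite{lan2013}. The view of
Frank--Wolfe as a game between atoms and linearizations follows Bach
\cite{bach2015} and Abernethy and Wang \cite{abernethywang2017}. Adding and
deleting vectors under a determinant potential goes back to Vaidya
\cite{vaidya1996}, and Lee and Sidford \cite{leesidford2019} built barriers from
Lewis weights. Querying at the updated average, as in our accepted shifts, is
also the idea behind quasi-monotone subgradient methods
\cite{nesterovshikhman2015}. The new step is the pairing of
Lemmas~\ref{lem:moves} and~\ref{lem:direction}, under which every best response
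raises one and the same potential. We know of no earlier method that attains both
optimal counts with feasible queries.

\section{Conclusion}
\label{sec:conclusion}

With a linear minimization oracle and feasible first-order queries, the
deterministic complexity of high-accuracy convex minimization in $\R^d$ is
\[
\Theta\!\left(d\log\frac{GD}{\varepsilon}\right),
\]
and a single Frank--Wolfe method attains it for both oracles. The proof needs no
condition number of the feasible set. A determinant forces the total weight of
the atoms to grow exponentially, and skew-symmetry keeps the unnormalized gap
linear.

Two questions stay open. We do not know whether general convex--concave problems
and monotone variational inequalities admit the same count with feasible queries.
Our argument needs exact best responses, which their first-order oracles do not
supply. We also do not know whether the rate can be reached with about $d^2$
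arithmetic operations per iteration.

\section{Disclosure}
\label{sec:disclosure}

The results and the text were produced by an AI system, Anthropic's Claude. The
proofs have not been refereed or machine-checked.

\appendix
\section{Arithmetic cost of an iteration}
\label{app:cost}

Here $n=2d+2$ and $R^2=13/2$, and a scalar square root counts as one operation.
The list has $O(n)$ entries. So one evaluation of $\cT$, of the quantities in
\cref{eq:scaled}, or of a weight update takes $O(n^3)$ operations and at most one
matrix square root.

\paragraph{Balancing.}
In the first iteration, $A=I$ gives $\norm{N-I}\le1/15$. In later iterations,
the previous $A$ and the new weights give the matrix $N+\Delta$ of
Lemma~\ref{lem:change}, which is within $1/2$ of $I$. By
Lemma~\ref{lem:balance}, $O(\log n)$ evaluations of $\cT$ suffice.

\paragraph{The search for $\alpha$.}
Write $u(\alpha)=2(I-\alpha W)^{-1}p$. Then
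\[
\norm{u(\alpha)}^2=4p^\top(I+\alpha^2WW^\top)^{-1}p,
\]
so $\norm{u(t\alpha)}\ge\norm{u(\alpha)}/t$ for $t\ge1$. The norm exceeds $4/5$
at $\alpha_-=1/(2\norm W)$ and is at most $1$ at
$\alpha_+=2\norm p\norm{W^{-1}}$. If $\alpha_-$ does not satisfy
\cref{eq:direction}, bisect at geometric means, keeping the norm above $1$ at the
left endpoint and at most $1$ at the right endpoint. Once the ratio of the
endpoints is at most $5/4$, the right endpoint satisfies \cref{eq:direction}.

It remains to bound the initial ratio,
\[
\alpha_+/\alpha_-\le4\norm p\,\norm A^2\norm{A^{-1}}^2.
\]
We have $\norm p\le\kappa\sum_iw_i=O(n)$ and $\norm A\le\norm N\le\kappa$. If
$Ae=\nu e$ with $\norm e=1$, then
\[
1-\eta\le e^\top Ne\le\nu+\sum_i\lambda_i|\ip e{Aa_i}|\le\nu(1+Rm),
\]
so $\norm{A^{-1}}\le\kappa(1+Rm)$. A shift at most doubles $m$. An exchange
changes $m$ by less than $1/15$, because $m$ is the first coordinate of $z$.
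Hence $\log(\alpha_+/\alpha_-)=O(T+\log n)$ in iteration $T$. The bisection
therefore solves $O(\log(n+T))$ linear systems of order $n$, which proves
\cref{thm:main}(c).

\end{document}
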